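# A Short Proof of the Corrected Convergence Theorem for Lukšan's Inexact Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukšan's trust region method solves $f(x)=0$ with directions generated by the smoothed CGS algorithm. Its convergence theorem assumes exact computation without breakdown, bounds on $f$ and its first two derivatives, bounded condition numbers of the Jacobian matrices $J$, and a uniform angle condition between $f$ and $Jf$. Under the same assumptions, we give a short self-contained proof that a nonterminating run satisfies $\lim\|f(x_k)\|=0$ or $\liminf\|J(x_k)\|=0$. The original statement omits the second alternative, and an example shows that it is false without it. The corrected conclusion is equivalent to the stationarity conclusion to which the original argument leads.

**Key Words.** nonlinear equations, trust region methods, smoothed CGS algorithm, global convergence

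## 1. Introduction

Consider the system $f(x)=0$, where $f=[f_1,\dots,f_n]^T:R^n\to R^n$ is twice continuously differentiable and has Jacobian matrix $J(x)$. We use the Euclidean and spectral norms. At a current point $x$, write $f=f(x)$, $J=J(x)$ and $g=J^Tf$. Then $g$ is the gradient of $F(x)=\frac12\|f(x)\|^2$, and the change $F(x+d)-F(x)$ is modelled by the convex function

$$Q(d)=\tfrac12\left(\|Jd+f\|^2-\|f\|^2\right)=g^Td+\tfrac12\|Jd\|^2. \tag{1}$$

The method of Lukšan (Ref. 1) has parameters $0<\bar\beta_1<\bar\beta_2<1<\bar\gamma_1<\bar\gamma_2$, $0<\bar\rho_1<\bar\rho_2<1$ and $\bar\Delta>0$. One *trial* replaces a point $x$ and a radius $0<\Delta\le\bar\Delta$ by $x^+$ and $\Delta^+$ as follows.

**(T1) Direction.** Compute $d$ with $\|d\|\le\Delta$ by the smoothed CGS process described in Section 2.

**(T2) New point.** Put $\rho=[F(x+d)-F(x)]/Q(d)$. Take $x^+=x+d$ if $\rho>0$, and $x^+=x$ otherwise.

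**(T3) New radius.** Take

$$\bar\beta_1\|d\|\le\Delta^+\le\bar\beta_2\|d\|\qquad\text{if }\rho<\bar\rho_1, \tag{2a}$$

$$\Delta^+=\min(\Delta,\bar\gamma_2\|d\|)\qquad\text{if }\bar\rho_1\le\rho\le\bar\rho_2, \tag{2b}$$

$$\Delta^+=\min(\max(\Delta,\bar\gamma_1\|d\|),\bar\gamma_2\|d\|,\bar\Delta)\qquad\text{if }\rho>\bar\rho_2. \tag{2c}$$

Ref. 1 selects the value in (2a) by interpolation, but any selection is allowed here. We call a trial *successful* if $\rho\ge\bar\rho_1$. All we need from (2b) and (2c) is that a successful trial has $\|d\|\le\Delta^+\le\bar\Delta$.

Besides boundedness assumptions and the absence of breakdown, Theorem 2.1 of Ref. 1 supposes that the iterates $x_k$ satisfy

$$\|f\|\,\|Jf\|\le C_4\,|f^TJf|, \tag{3}$$

$$\|J\|\,\|J^{-1}\|\le C_5. \tag{4}$$

There, (3) is written as a quotient without the absolute value and serves as a positive lower bound for a cosine. Our form admits either sign. The conclusion stated in Ref. 1 is

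$$\liminf_{k\to\infty}\|f(x_k)\|=0. \tag{5}$$

Its proof uses four lemmas, a corollary and the finite termination of CGS to arrive at the hypotheses of Powell's convergence theorem (Ref. 2). Powell's theorem, however, concerns $\|g(x_k)\|$ rather than $\|f(x_k)\|$. In fact **(5) is false under the stated assumptions**, as Section 3 shows. Our purpose is to prove directly, under the same assumptions, that (5) can fail only if $\liminf\|J(x_k)\|=0$. This recovers all that the appeal to Powell's theorem gives. It also gives (5) whenever the inverse Jacobian matrices are bounded, which is a customary hypothesis.

Several ingredients come from earlier work. Steihaug (Ref. 3) truncates an inner iteration at the trust region boundary and takes the required decrease from its first iterate. The comparison of that iterate with multiples of $f$, and a convexity estimate for shortened steps, occur in Lemmas 2.3 and 2.4 of Ref. 1. Global convergence theories based on the linear residual are due to Brown and Saad (Ref. 4) and to Eisenstat and Walker (Ref. 5). From the latter we borrow the ideas of bounding a step through $J^{-1}$ and of summing relative reductions. The method itself was developed further in Ref. 6; our correction refers to the text of Ref. 1 only.

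The final contradiction between a lower bound on the radii and their geometric decrease is classical (see Ref. 2). Rieussec and Bastin (Ref. 7, Theorems 2.2 and 3.2) give a concise recent version. It takes a Cauchy decrease condition and a lower bound on the radii as hypotheses, and both would still have to be verified for smoothed CGS. We avoid the Cauchy condition by expressing everything through one number $t$, the fraction of the first inner iterate that fits in the trust region. No result from the references is used in the proof.

## 2. Global Convergence of the Method Based on Smoothed CGS

The CGS recurrences (Ref. 8), as used in Ref. 1, start from $\tilde d_0=p_0=q_0=0$, $\tilde r_0=-f$, $\sigma_0=1$. For $i\ge1$ they read

$$\begin{aligned}
\sigma_i&=g^T\tilde r_{i-1}, & b_i&=\sigma_i/\sigma_{i-1},\\
u_i&=\tilde r_{i-1}+b_iq_{i-1}, & p_i&=u_i+b_i(q_{i-1}+b_ip_{i-1}),\\
\alpha_i&=\sigma_i/(g^TJp_i), & q_i&=u_i-\alpha_iJp_i,\\
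\tilde d_i&=\tilde d_{i-1}+\alpha_i(u_i+q_i),\quad & \tilde r_i&=-(J\tilde d_i+f).
\end{aligned} \tag{6}$$

A zero denominator in (6) is called a *breakdown*. The only consequence of (6) needed for convergence is $p_1=-f$.

The smoothed iterates (Ref. 9) start from $d_0=0$, and $d_i$ minimizes $\|Jd+f\|$, or equivalently $Q(d)$, over the set

$$\{\tilde d_i+\mu(d_{i-1}-\tilde d_i)-\nu p_i:\ \mu,\nu\in R\}. \tag{7}$$

The process ends at the first $i\ge1$ for which $\|d_i\|>\Delta$, or $\|Jd_i+f\|\le\omega\|f\|$, or $i=2n$. The choice of the tolerance $\omega$ will not matter. If $\|d_i\|>\Delta$, the direction $d$ is a point of norm $\Delta$ on the segment $[d_{i-1},d_i]$. Otherwise $d=d_i$.

As in the analysis of Ref. 1, all computations are exact, including the Jacobian matrix and the minimization over (7).

**Lemma 2.1** Suppose that $f\ne0$, $J$ is nonsingular, (3) holds and there is no breakdown. Then $d_1\neq0$, and $t=\min(1,\Delta/\|d_1\|)$ satisfies

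$$-Q(d)\ge t\,\frac{\|f\|^2}{2C_4^2},\qquad \|d\|\le 2t\,\|J^{-1}\|\,\|f\|. \tag{8}$$

Moreover, $\|d\|=\Delta$ if $t<1$.

**Proof.** Taking $\mu=1$ shows that the set (7) contains $d_{i-1}$, and that for $i=1$ it contains every multiple of $f$. Hence

$$Q(d_i)\le Q(d_1)\le\min_\nu Q(\nu f)=-\frac{(f^TJf)^2}{2\|Jf\|^2}\le-\frac{\|f\|^2}{2C_4^2}<0. \tag{9}$$

In particular $d_1\ne0$. Write $d=ts$. If $t<1$, the process ends at $i=1$, so $s=d_1$ and $\|d\|=\Delta$. If $t=1$, then $s=d$ is a convex combination of iterates $d_i$ with $i\ge1$. In both cases $Q(s)\le Q(d_1)$.

Convexity and $Q(0)=0$ give $Q(d)\le tQ(s)$, so the first inequality follows from (9). Since $Q(s)<0$, we have $\|Js+f\|<\|f\|$. Thus $\|Js\|<2\|f\|$, which gives the second. $\square$

The lemma shows that $\rho$ is defined, that $\Delta^+>0$, and that $F(x^+)\le F(x)$. With its iteration limits removed, as in the theorem of Ref. 1, the complete method is as follows.

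**Algorithm 2.1** Choose a point $x_1$, an initial radius in $(0,\bar\Delta]$ and a tolerance $\bar\epsilon\ge0$. Repeat (T1)-(T3) as long as $F(x)>\bar\epsilon$. Denote the successive distinct points by $x_1,x_2,\dots$

We keep the boundedness assumption of Ref. 1.

**(A)** There are positive constants $C_1,C_2,C_3$ with $|f_j(x)|\le C_1$, $\|\nabla f_j(x)\|\le C_2$ and $\|\nabla^2f_j(x)\|\le C_3$ for all $x\in R^n$ and all $j$.

Under (A), the Hessian matrix $\nabla^2F=\sum_j(\nabla f_j\nabla f_j^T+f_j\nabla^2f_j)$ has norm at most $L=n(C_2^2+C_1C_3)$. Taylor's formula and $g^Td\le Q(d)$ then give

$$F(x+d)-F(x)-Q(d)\le\tfrac12L\|d\|^2. \tag{10}$$

**Theorem 2.1** Assume (A). Suppose that Algorithm 2.1 neither stops nor breaks down, and that (3) and (4) hold at all its iterates with fixed positive constants $C_4,C_5$. Then the sequence $x_k$ is infinite, and

$$\lim_{k\to\infty}\|f(x_k)\|=0\qquad\text{or}\qquad\liminf_{k\to\infty}\|J(x_k)\|=0. \tag{11}$$

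**Proof.** The numbers $\|f(x_k)\|$ and $\|J(x_k)\|$ are positive, and the former decrease. So if either assertion fails, there is an $\epsilon>0$ with $\|f\|\ge\epsilon$ and $\|J\|\ge\epsilon$ in every trial. Then $\|J^{-1}\|\le C_5/\epsilon$, and (8) yields

$$-Q(d)\ge ct,\qquad\|d\|\le Mt, \tag{12}$$

where $c=\epsilon^2/(2C_4^2)$ and $M=2C_5\|f(x_1)\|/\epsilon$.

In an unsuccessful trial, (10) and (12) give

$$(1-\bar\rho_1)ct\le(\rho-1)Q(d)=F(x+d)-F(x)-Q(d)\le\tfrac12LMt\,\|d\|.$$

Cancelling $t$ and using (2a), we obtain $\Delta^+\ge\delta$, where $\delta=2\bar\beta_1(1-\bar\rho_1)c/(LM)>0$.

A successful trial lowers $F$ by at least $\bar\rho_1ct$. Since $F$ is nonnegative and never increases,

$$\sum_{\text{successful trials}}t<\infty. \tag{13}$$

Hence all but finitely many successful trials have $t<1$, and in these $\Delta^+\ge\|d\|=\Delta$.

Thus $\Delta^+\ge\min(\Delta,\delta)$ from some trial on, so the radii have a lower bound $m>0$. Every trial has either $t=1$ or $Mt\ge\|d\|=\Delta\ge m$. By (13), only finitely many trials are therefore successful. Each later trial has $\Delta^+\le\bar\beta_2\Delta$, which contradicts $\Delta\ge m$. $\square$

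**Corollary 2.1** Under the assumptions of Theorem 2.1, $\liminf\|g(x_k)\|=0$. If, in addition, $\inf_k\|J(x_k)\|>0$, or equivalently $\sup_k\|J(x_k)^{-1}\|<\infty$, then $\lim\|f(x_k)\|=0$.

**Proof.** Both claims follow from (11), because $\|g\|\le\|J\|\,\|f\|$, both factors are bounded by (A), and $1\le\|J\|\,\|J^{-1}\|\le C_5$. $\square$

Conversely, (4) gives $\|g\|\ge\|f\|/\|J^{-1}\|\ge\|J\|\,\|f\|/C_5$. As $\|f(x_k)\|$ decreases, $\liminf\|g(x_k)\|=0$ implies (11). So (11) is equivalent to the conclusion obtained from Powell's theorem.

## 3. Counterexample and Comparison of the Proofs

We first show that the second alternative in (11) cannot be deleted, in any dimension.

**Example 3.1** Let $\varphi(\xi)=2+\tanh\xi$ and

$$f(\xi_1,\dots,\xi_n)=[\varphi(\xi_1),\dots,\varphi(\xi_n)]^T.$$

Take $x_1=0$ and $\bar\epsilon\le1/2$. Assumption (A) holds.

Let $e=[1,\dots,1]^T$, and suppose that the current point is $\xi e$ with $\xi\le0$. Then $f=\varphi(\xi)e$ and $J=aI$, where $a=\varphi'(\xi)>0$. Hence $f^TJf>0$, and (3) and (4) hold with $C_4=C_5=1$. The recurrences (6) give

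$$g^TJp_1=-a^2\|f\|^2\ne0,\qquad\alpha_1=1/a,\qquad q_1=0,\qquad\tilde d_1=-f/a,\qquad\tilde r_1=0.$$

Therefore $d_1=-f/a$, and the inner process ends at $i=1$ without breakdown. Since $\tilde r_1=0$, the safeguarded smoothing formula in Step 3b of Ref. 1 gives this same $d_1$.

The direction $d$ is a negative multiple of $e$, so by induction every iterate has the form assumed above. All hypotheses of the theorem of Ref. 1 are thus satisfied. Since $\varphi>1$, the algorithm never stops, and by Theorem 2.1 it generates infinitely many points. At all of them $\|f(x_k)\|>1$, so (5) fails.

Assuming that a solution exists would not help. The run only visits points with $\xi\le0$, so $\varphi$ can be smoothly modified on $[1,2]$ to have a zero without affecting the run or (A).

We finish by listing the parts of the argument of Ref. 1 that are no longer needed.

| Ingredient in Ref. 1 | Treatment here |
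|---|---|
| Finite termination of CGS, used to reach the inner tolerance | Not needed, since (9) holds at every inner iterate |
| Conversion to a Cauchy decrease condition (its Lemma 2.1 and Corollary 2.1) | Not needed, since both bounds in (12) are proportional to $t$ |
| Lower bound on the length of interior steps (its Lemma 2.2) | Not needed, since (13) allows only finitely many successful interior steps |
| Explicit smoothing coefficients and projection matrices (used in its Lemma 2.4) | Replaced by the triangle inequality |
| Powell's convergence theorem | Replaced by the proof of Theorem 2.1 |
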